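# Faster approximation schemes and oracle lower bounds for Economic Lot-Sizing in continuous time

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the Economic Lot-Sizing (**ELS**) problem in continuous time, with integrable demand and holding cost rates and a continuous setup cost normalized to be at least 1. The input is accessed through the exact oracles of Telha and Van Vyve, who find a $(1+\epsilon)$-approximation with $O(\sigma^2\log^2(\mathbf{OPT})/\epsilon^2)$ calls, where $\sigma$ is their measure of instance size. Let $n<2\sigma$ be the least number of setups in an optimal solution, and let $\Lambda=\log\log(4+\mathbf{OPT}/n)$. We give a deterministic scheme that makes $O(\sigma/\epsilon+n\Lambda)$ calls. We then give a randomized scheme, correct with probability at least $2/3$, that makes $O(n/\epsilon+n\Lambda)$ calls, although $n$ can be arbitrarily smaller than $\sigma$. For $\epsilon\le10^{-3}$, the first term of each bound is optimal in the worst case: randomized algorithms need $\Omega(n/\epsilon)$ calls, and deterministic algorithms need $\Omega(\sigma/\epsilon)$ calls even on instances with $n=1$. A term of order $\Lambda$ is also necessary; we leave open whether $n\Lambda$ is.

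## 1 Introduction

The Economic Order Quantity model and the Economic Lot-Sizing (**ELS**) model [Wagner and Whitin(1958)] both ask how often to order when each order has a fixed price and stock is costly to keep. The first has stationary data and continuous time, and the second has varying data and discrete time. This paper concerns their common generalization, in which the data vary and an order may be placed at any instant.

An instance consists of integrable demand and holding cost rates $d,h:[0,T]\to[0,\infty)$ and a continuous setup cost $K:[0,T]\to[1,K_{\max}]$. Any positive lower bound on $K$ can be brought to 1 by scaling. A solution $P$ is a sequence of setups $0=s_1<\dots<s_r<T$; we write $|P|=r$ and $s_{r+1}=T$. The order at $s_i$ serves the *window* $[s_i,s_{i+1})$, at setup cost $K(s_i)$ and holding cost $H(s_i,s_{i+1})$, where

$$H(s,t)=\int_s^t h(u)\int_u^t d(v)\,\mathrm dv\,\mathrm du .$$

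The goal is to minimize the total cost. We denote the minimum by $\mathbf{OPT}$ and the least number of setups in an optimal solution by $n$. With logarithms in base 2, we put

$$\Lambda=\log\log(4+\mathbf{OPT}/n).$$

Cost balancing gives a 2-approximation when $K$ is constant [Massonnet et al.(2014)]. For general $K$, the best result we know of is due to Telha and Van Vyve [Telha and Van Vyve(2014)]. They introduce an oracle model and an instance size $\sigma$, both recalled below, and find a $(1+\epsilon)$-approximation with $O(\sigma^2\log^2(\mathbf{OPT})/\epsilon^2)$ oracle calls. They ask for lower bounds in this model, and for the stronger oracles that would be needed to replace $\sigma$ by $n$.

We reduce their bound to $O(\sigma/\epsilon+n\Lambda)$, which is $O(\sigma/\epsilon+\sigma\log\log(4+\mathbf{OPT}))$. We also show that $\sigma$ can be replaced by $n$ in this bound *without* stronger oracles if a small probability of error is allowed, and that a deterministic algorithm cannot do so.

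**Summary.** Section 2 describes the model and collects basic facts. Section 3 shows that the cost-indexed dynamic program of Telha and Van Vyve can be solved with $O(1)$ calls per state, and explains how to choose its step. It then remains to recognize when the step is fine enough.

Section 4 does this deterministically, which gives the $O(\sigma/\epsilon+n\Lambda)$ scheme (Theorem 4.1). Section 5 does it by sampling. The resulting scheme always stops within $O((n+\log(1/\eta))/\epsilon+n\Lambda)$ calls and errs with probability at most $\eta$ (Theorem 5.1).

Section 6 proves the lower bounds. For $\epsilon\le10^{-3}$ and $\eta=1/3$, they show that both schemes are worst-case optimal, up to a constant factor, on the class of instances with $\Lambda=O(1/\epsilon)$.

## 2 Preliminaries

### 2.1 Oracles and the end of the horizon

We adopt two conventions from [Telha and Van Vyve(2014)]. First, the unavoidable cost $K(0)$ is left out of the objective, which only strengthens an approximation guarantee. Second, the data are extended by $K=0$ and $h=d=1$ on $[T,\infty)$. Then

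$$\operatorname{cost}(P)=\sum_{i=1}^{|P|}w(s_i,s_{i+1}),\qquad\text{where } w(s,x)=H(s,x)+K(x).$$

The function $w(s,\cdot)$ is right-continuous, lower semicontinuous, and tends to infinity. An algorithm may evaluate $K$ and $H$, and may use two oracles.

**Oracle 1** returns $S(s,c)=\max\{x\ge s: w(s,x)\le c\}$. We write $S(s,c)=-\infty$ when there is no such $x$.

**Oracle 2** returns the first $x>s$ with $K(x)\le K(s)/2$, if there is one.

All answers are exact, and we count each of these four operations as one *call*. Our algorithms never use Oracle 2, but our lower bounds allow it. The running time of our algorithms obeys the same bounds as their number of calls, if real arithmetic and drawing a uniform real number have unit cost.

Throughout, $0<\epsilon\le1$. If $H(0,T)\le1$, the single setup at 0 is optimal. We therefore assume $H(0,T)>1$, so that $\mathbf{OPT}\ge1$ and $n\le\mathbf{OPT}+1\le2\,\mathbf{OPT}$.

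### 2.2 Savings

For $s\le x\le y$, the definition of $H$ gives

$$H(s,y)=H(s,x)+H(x,y)+\int_s^xh\cdot\int_x^yd. \tag{1}$$

Thus $H$ is superadditive and monotone under inclusion of intervals. It also satisfies the quadrangle inequality

$$H(s,y)-H(s,x)\le H(a,y)-H(a,x)\qquad(a\le s\le x\le y), \tag{2}$$

which remains true with $w$ in place of $H$.

Let $0\le u\le v\le T$, let $X=\{x_1<\dots<x_r\}\subset(u,v)$, and put $x_0=u$ and $x_{r+1}=v$. The *saving* of $X$ in $(u,v)$ is the decrease in cost when $X$ is inserted in the window $[u,v)$. By (1), it equals

$$H(u,v)-\sum_{i=0}^rH(x_i,x_{i+1})-\sum_{i=1}^rK(x_i)=\sum_{i=1}^r\left(\int_{x_{i-1}}^{x_i}h\cdot\int_{x_i}^vd-K(x_i)\right). \tag{3}$$

The right side shows that enlarging $(u,v)$ cannot reduce the saving of $X$. Let $G(u,v)\ge0$ be the supremum of the savings of all finite sets $X\subset(u,v)$.

A point $x\in(u,v)$ is *profitable for* $(u,v)$ if $\{x\}$ has positive saving there. A solution is *irredundant* if every $s_i$ with $2\le i\le|P|$ is profitable for $(s_{i-1},s_{i+1})$.

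**Lemma 2.1.** *(a) Let $0\in C\subseteq[0,T)$, and let $P$ be cheapest among the solutions with setups in $C$. If a point of $C$ is profitable for $(u,v)$, then $P$ has a setup in $(u,v)$.*

*(b) Every irredundant solution has fewer than $2n$ setups.*

*Proof.* If (a) failed, $(u,v)$ would lie in a window of $P$, and inserting the profitable point would lower the cost.

For (b), let $P$ be irredundant. The $\lfloor|P|/2\rfloor$ intervals $(s_1,s_3),(s_3,s_5),\dots$ are disjoint, and each has a profitable point. By (a) with $C=[0,T)$, every optimal solution has a setup in each of them, besides its setup at 0. Hence $\lfloor|P|/2\rfloor\le n-1$. □

### 2.3 Size of an instance

Telha and Van Vyve define, in terms of the original continuous function $K$,

$$\sigma=\inf_P\sum_{i=1}^{|P|}\left(1+\frac{H(s_i,s_{i+1})}{\min_{[s_i,s_{i+1}]}K}\right).$$

Call $[u,v]\subseteq[0,T]$ *heavy* if $H(u,v)\ge K(z)$ for some $z\in[u,v]$ with $z<T$.

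**Lemma 2.2.** *A family of heavy intervals with disjoint interiors has at most $\sigma-1$ members. Moreover, $n<2\sigma$.*

*Proof.* Take $p$ such intervals and any solution $P$. At most $|P|-1$ of them have a setup of $P$ in their interior. Each of the others lies in the closure of a window, and by superadditivity contributes at least 1 to the fraction for that window. The sum defining $\sigma$ is therefore at least $|P|+p-(|P|-1)=p+1$.

An optimal solution with $n$ setups is irredundant, and an interval with a profitable point is heavy. The intervals used in Lemma 2.1(b) thus give $\lfloor n/2\rfloor\le\sigma-1$. □

### 2.4 Matrix searching

We use the linear-time algorithm for on-line searching in totally monotone matrices [Larmore and Schieber(1991)]; see also [Galil and Park(1990)]. It only compares entries, and we resolve ties in favor of the smaller row index.

**Theorem 2.1** (Larmore and Schieber). *Let $M(i,j)\in\mathbb R\cup\{-\infty\}$, for $0\le i<j\le m$, satisfy*

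$$M(i',j)>M(i,j)\ \Longrightarrow\ M(i',j')>M(i,j')\qquad(i<i'<j<j'). \tag{4}$$

*Suppose an entry of row $i$ can be evaluated in constant time once the maxima of columns $1,\dots,i$ are known. Then the maxima of columns $1,\dots,m$, and rows attaining them, can be found in this order using $O(m)$ evaluations and time.*

The following consequence is well known for discrete **ELS** [Aggarwal and Park(1993)].

**Lemma 2.3.** *Given a sorted finite set $C\subset[0,T)$ containing 0, one can find with $O(|C|)$ calls an irredundant solution that is cheapest among those with setups in $C$.*

*Proof.* Write $C\cup\{T\}=\{z_0<\dots<z_m\}$. A cheapest solution is given by the recursion $F_0=0$, $F_j=\min_{i<j}(F_i+w(z_i,z_j))$. By (2), the array $-F_i-w(z_i,z_j)$ satisfies (4), so Theorem 2.1 applies.

Now scan the solution once, deleting each setup other than 0 that is not profitable between its current neighbors. A deletion does not raise the cost, and it keeps profitable setups profitable. □

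## 3 A faster dynamic program

Fix a *step* $\delta>0$. Define $t_0=0$ and, for $j\ge1$,

$$t_j=\max\Big\{t_{j-1},\ \max_{0\le i<j}M(i,j)\Big\},\qquad M(i,j)=S\big(t_i,(j-i)\delta\big).$$

Let $J=J(\delta)$ be the first index with $t_J\ge T$. This is essentially the recursion of [Telha and Van Vyve(2014), Section 3]: $t_j$ is the furthest setup found with budget $j\delta$. The new observation is that the array of *oracle answers* is totally monotone, however irregular $K$ may be.

**Lemma 3.1.** *For any integer $m\ge1$, one can decide with $O(m)$ calls whether $J(\delta)\le m$ and, if so, compute $t_0,\dots,t_J$.*

*Proof.* By Theorem 2.1, it suffices to verify (4). Put $f_i(x)=i\delta+w(t_i,x)$, so that $M(i,j)$ is the last $x\ge t_i$ with $f_i(x)\le j\delta$.

Let $i<i'<j<j'$, and suppose $x=M(i',j)>M(i,j)$. Then $x\ge t_{i'}\ge t_i$ and $f_{i'}(x)\le j\delta<f_i(x)$. By (2), $f_i-f_{i'}$ is non-decreasing on $[t_{i'},\infty)$. Hence $f_{i'}<f_i$ on $[x,\infty)$.

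Let $y=M(i,j')$. If $y<x$, then $M(i',j')\ge x>y$. If $y\ge x$, then $f_{i'}(y)<f_i(y)\le j'\delta$, and right-continuity gives $M(i',j')>y$. □

Once $J$ is found, we reset $t_J=T$. This does not increase $w(t_i,t_J)$ for any $i<J$.

**Lemma 3.2.** *(a) The recursion yields a solution $P_\delta$ of cost at most $J\delta$.*

*(b) Every solution $P$ satisfies $J\delta\le\operatorname{cost}(P)+|P|\delta$. In particular,*

$$\mathbf{OPT}\le J\delta\le\mathbf{OPT}+n\delta. \tag{5}$$

*(c) If $1\le j\le J$, $x\in(t_{j-1},t_j]$ and $s\in[t_{j-1},x]$, then $w(s,t_j)\le w(s,x)+\delta$.*

*Proof.* Whenever $t_j>t_{j-1}$, there is an index $i<j$ with

$$w(t_i,t_j)\le(j-i)\delta. \tag{6}$$

Following these indices backwards from $J$, and passing from $j$ to $j-1$ when $t_j=t_{j-1}$, gives (a).

For (b), consider the sequence before the reset. Put $j_1=0$ and $j_{l+1}=j_l+\lfloor w(s_l,s_{l+1})/\delta\rfloor+1$. We show by induction that $t_{j_l}\ge s_l$. If $t_{j_l}\ge s_{l+1}$, the induction step follows from monotonicity. Otherwise
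$$w(t_{j_l},s_{l+1})\le w(s_l,s_{l+1})\le(j_{l+1}-j_l)\delta,$$
so $M(j_l,j_{l+1})\ge s_{l+1}$. Thus $J\le j_{|P|+1}\le\operatorname{cost}(P)/\delta+|P|$.

For (c), take $i$ as in (6). We have $w(t_i,x)\ge(j-1-i)\delta$. This is trivial if $i=j-1$, and otherwise follows from $M(i,j-1)\le t_{j-1}<x$. Since $t_i\le s$, inequality (2) gives
$$w(s,t_j)-w(s,x)\le w(t_i,t_j)-w(t_i,x)\le\delta.$$ □

An algorithm cannot use the error bound (5) directly, because it does not know $n$. We replace it by a bound that can be tested. Call $[u,v]$ *tame* if $G(u,v)\le\delta$.

**Lemma 3.3.** *If $[0,T]$ can be cut into at most $p$ tame intervals, then $J\delta\le\mathbf{OPT}+3p\delta$. If also $6p\le\epsilon J$, then $P_\delta$ is a $(1+\epsilon)$-approximation.*

*Proof.* Take an optimal solution and regard the intervals as half-open. In each interval, delete all setups except the first and the last. The cost rises by the saving of the deleted setups between the two retained ones, which is at most $\delta$. The result has at most $2p$ setups and cost at most $\mathbf{OPT}+p\delta$, so Lemma 3.2(b) gives the first claim.

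If $6p\le\epsilon J$, then $(1-\epsilon/2)J\delta\le\mathbf{OPT}$. The second claim follows because $(1-\epsilon/2)^{-1}\le1+\epsilon$. □

To choose $\delta$ we need an estimate of $\mathbf{OPT}$. We use binary search on the logarithm of the cost, as in [Hassin(1992)]. Here neither $n$ nor the range of the search is known, so we divide a budget $W$ among the possible ranges.

**Lemma 3.4.** *Given a power of two $W\ge1$, there is a procedure that makes $O(W)$ calls and either fails or returns a number $U\ge\mathbf{OPT}$. If $W\ge4n\Lambda$, it does not fail and $U\le3\,\mathbf{OPT}$.*

*Proof.* For $i=0,1,\dots,\log W$, let $m_i=W/2^i$ and $e_i=2^{2^i}$. Use Lemma 3.1 to find the first $i$ with $J(2^{e_i})\le m_i$, and fail if there is none. This takes $O(\sum_i m_i)=O(W)$ calls.

For this $i$, if $J(1)\le m_i$, set $\delta=1$. Otherwise, bisect the integer exponents between 0 and $e_i$ to find a power of two $\delta$ with $J(\delta)\le m_i<J(\delta/2)$. The bisection makes $2^i$ tests, hence $O(2^im_i)=O(W)$ calls. Each trial step is obtained by one multiplication from a table of the numbers $2^{2^l}$, $l\le2^i$, built by repeated squaring. Return $U=J(\delta)\delta$, which is at least $\mathbf{OPT}$ by (5).

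Suppose $W\ge4n\Lambda$, and let $i^*=\lceil\log\Lambda\rceil$. Then $m_{i^*}\ge2n$ and $2^{e_{i^*}}\ge\mathbf{OPT}/n$, so (5) gives $J(2^{e_{i^*}})\le2n\le m_{i^*}$. The selected index therefore satisfies $i\le i^*$ and $m_i\ge2n$.

If $\delta=1$, then $n\delta\le2\,\mathbf{OPT}$ by Section 2.1. Otherwise $2n<J(\delta/2)\le2\,\mathbf{OPT}/\delta+n$, which again gives $n\delta\le2\,\mathbf{OPT}$. In both cases (5) yields $U\le3\,\mathbf{OPT}$. □

## 4 A deterministic approximation scheme

Both of our schemes work in rounds, doubling $W$ after each one. *Round $W$* has three steps.

1. Compute $U$ by Lemma 3.4. If the procedure fails, end the round.
2. Put $\delta=2U/W$ and apply Lemma 3.1 with $m=W$. Unless $W/6\le J\le W$, end the round.
3. Apply a *stopping test*. If it accepts, output $P_\delta$ and stop.

Steps 1 and 2 make $O(W)$ calls. Every round with $W\ge4n\Lambda$ reaches step 3, because then $\mathbf{OPT}\le U\le3\,\mathbf{OPT}$, and (5) gives $W/6\le J\le W/2+n\le W$.

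Algorithm **D** starts from $W=1$ and uses the following test. Put $j_0=0$. While $j_{l-1}<J$, let $j_l$ be the least $j>j_{l-1}$ with

$$H(t_{j_{l-1}},t_j)\ge\min\{K(t_i): j_{l-1}<i\le j\}.$$

Since $K(t_J)=0$, this scan ends with $j_p=J$ for some $p$, after $O(J)$ calls. The test accepts if $12p\le\epsilon J$.

**Lemma 4.1.** *We have $p\le\sigma$, and $[0,T]$ can be cut into at most $2p$ tame intervals.*

*Proof.* The intervals $[t_{j_{l-1}},t_{j_l}]$ with $l<p$ are heavy, so $p\le\sigma$ by Lemma 2.2.

Fix $l\le p$, and write $u=t_{j_{l-1}}$, $v=t_{j_l-1}$ and $v'=t_{j_l}$. We show that $[u,v]$ and $[v,v']$ are tame.

Any $x\in(u,v)$ lies in some $(t_{i-1},t_i]$ with $j_{l-1}<i<j_l$. The minimality of $j_l$, followed by Lemma 3.2(c) with $s=x$, gives
$$H(u,v)<K(t_i)\le K(x)+\delta.$$
A set containing $x$ saves at most $H(u,v)-K(x)$ in $(u,v)$. Hence $[u,v]$ is tame.

A subset of $(v,v')$ with first point $x$ saves at most $H(v,v')-w(v,x)\le w(v,v')-w(v,x)$. This is at most $\delta$ by Lemma 3.2(c) with $s=v$. □

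**Theorem 4.1.** *Algorithm **D** returns a solution of cost at most $(1+\epsilon)\mathbf{OPT}$ after $O(\sigma/\epsilon+n\Lambda)$ calls.*

*Proof.* If the test accepts, Lemmas 4.1 and 3.3 give the guarantee. A round with $W\ge\max\{4n\Lambda,72\sigma/\epsilon\}$ reaches the test, and the test accepts because $\epsilon J\ge\epsilon W/6\ge12\sigma\ge12p$. Round $W$ makes $O(W)$ calls, and the budgets form a geometric sequence. □

The bound can also be expressed through $K_{\max}$. The definition of $\sigma$ gives $\mathbf{OPT}\le\sigma K_{\max}$, so $\Lambda\le\log\log(4+K_{\max})+\log(1+\sigma/n)$. Algorithm **D** therefore makes $O(\sigma/\epsilon+\sigma\log\log(4+K_{\max}))$ calls. For bounded setup costs this is $O(\sigma/\epsilon)$.

## 5 A randomized approximation scheme

By (5), the solution $P_\delta$ is good enough as soon as $J\ge2n/\epsilon$. Algorithm **D** goes further only to certify this. We now replace its certificate by an experiment: sample candidate setup times, solve the problem on the sample, and stop if the solution uses few setups. The idea that a sample with a small optimal solution leaves little room for improvement is in the spirit of [Clarkson(1995)].

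The difficulty is to choose the distribution, since the useful setup times may occupy an arbitrarily small part of $[0,T]$. We sample the *budget* passed to Oracle 1. The next lemma shows that any available saving produces a set of useful budgets of at least the same length.

**Lemma 5.1.** *Let $0\le a\le u<v\le T$, and suppose a finite set $X$ has saving $g>0$ in $(u,v)$. There is a finite union of intervals $E\subseteq[H(a,u),H(a,v))$, of total length at least $g$, such that $S(a,c)$ is profitable for $(u,v)$ for every $c\in E$.*

*Proof.* Write $X=\{x_1<\dots<x_r\}$ and $x_{r+1}=v$, and put

$$g_i=H(u,x_{i+1})-w(u,x_i)-H(x_i,x_{i+1})\qquad(1\le i\le r).$$

The sum of the $g_i$ telescopes to the left side of (3), so it equals $g$. For each $i$ with $g_i>0$, let $E_i=[w(a,x_i),\,w(a,x_i)+g_i)$. By (2),

$$w(a,x_i)+g_i\le H(a,x_i)+H(u,x_{i+1})-H(u,x_i)\le H(a,x_{i+1}).$$

Thus $E_i\subseteq[H(a,x_i),H(a,x_{i+1}))$. These intervals are disjoint, and their union $E$ has the required position and length.

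Let $c\in E_i$ and $y=S(a,c)$. Then $y\ge x_i$. Also $y<x_{i+1}$, because $H(a,y)\le c<H(a,x_{i+1})$. By (2) again,

$$w(u,y)-w(u,x_i)\le w(a,y)-w(a,x_i)\le c-w(a,x_i)<g_i.$$

Together with $H(y,x_{i+1})\le H(x_i,x_{i+1})$, this gives $w(u,y)+H(y,x_{i+1})<H(u,x_{i+1})$. So $y$ is profitable for $(u,x_{i+1})$, and hence for $(u,v)$. □

Fix $0<\eta\le1/2$. Algorithm **R** runs the rounds of Section 4, starting from the least power of two $W\ge54\ln(2/\eta)/\epsilon$. Its stopping test is as follows.

1. Apply Lemma 2.3 to the setups of $P_\delta$, obtaining an irredundant solution $P$ of cost at most $J\delta$.
2. For each window $[a,b)$ of $P$, take a copy of $[0,H(a,b))$. Lay these copies end to end, in order, in $[0,J\delta)$. They fit because their total length is at most $\operatorname{cost}(P)$.
3. Cut $[0,J\delta)$ into $8J$ parts of length $\delta/8$, and draw one uniform point in each, independently. For a point at position $c$ in the copy belonging to $[a,b)$, compute $S(a,c)$. Ignore points outside the copies. Let $C$ consist of 0 and the finite answers.
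4. Apply Lemma 2.3 to $C$, obtaining a solution $Z$. Accept if $|P|\le k$ and $|Z|\le k$, where $k=\epsilon J/18$.

A finite answer in step 3 lies in $[a,b)$, and $S(a,\cdot)$ is non-decreasing. Hence $C$ is generated in sorted order, and the test takes $O(J)$ calls and time.

**Lemma 5.2.** *The test always accepts if $k\ge2n$. If $\operatorname{cost}(P_\delta)>(1+\epsilon)\mathbf{OPT}$, it accepts with probability at most $e^{-2k}$.*

*Proof.* Both $P$ and $Z$ are irredundant, so the first claim is Lemma 2.1(b). For the second, we may assume $|P|\le k$.

We first note that $G(u,\cdot)$ is continuous. Indeed, for $u\le v\le v'\le T$,
$$0\le G(u,v')-G(u,v)\le H(u,v')-H(u,v),$$
where the second inequality holds because truncating at $v$ a plan for $[u,v')$ does not increase its cost.

For the analysis only, cut each window $[a,b)$ of $P$ into pieces, starting from $u=a$. If $G(u,b)\le\delta$, take $[u,b]$ as the last piece. Otherwise, choose $v\in(u,b)$ with $G(u,v)=\delta$, call $[u,v]$ a *full* piece, and continue from $v$. The process ends because $H$ is superadditive and a full piece has $H(u,v)\ge\delta$. The pieces do not depend on the sample.

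Let $p$ be the total number of full pieces. All $|P|+p$ pieces are tame. If $p\le2k$, then $6(|P|+p)\le18k=\epsilon J$, and Lemma 3.3 contradicts the assumption on $P_\delta$. So $p>2k$.

Each full piece $[u,v]$ has a set of saving at least $\delta/2$. Lemma 5.1 therefore gives it a set $E$ of length at least $\delta/2$, in the copy belonging to its window. The $p$ sets are disjoint, since $E\subseteq[H(a,u),H(a,v))$. If the sample hits $E$, then $Z$ has a setup in $(u,v)$ by Lemma 2.1(a). Acceptance requires $|Z|\le k<p/2$, and hence that at least $p/2$ of these sets be missed.

A fixed set that meets the $8J$ parts in lengths $\ell_1,\ell_2,\dots$ is missed with probability
$$\prod_i(1-8\ell_i/\delta)\le\exp\Big(-\frac8\delta\sum_i\ell_i\Big).$$
A union of at least $p/2$ of our sets has length at least $p\delta/4$, so it is missed with probability at most $e^{-2p}$. There are at most $2^p$ such unions. The test thus accepts with probability at most $2^pe^{-2p}\le e^{-p}\le e^{-2k}$. □

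**Theorem 5.1.** *Algorithm **R** always stops after*

$$O\left(\frac{n+\log(1/\eta)}{\epsilon}+n\Lambda\right)$$

*calls. With probability at least $1-\eta$, its output has cost at most $(1+\epsilon)\mathbf{OPT}$.*

*Proof.* Whenever the test is reached, $k\ge\epsilon W/108$. By Lemma 5.2, a round with $W\ge\max\{4n\Lambda,216n/\epsilon\}$ therefore accepts. Summing the geometric sequence of budgets gives the bound on the number of calls.

Number the rounds $i=0,1,\dots$. By Lemma 5.2 and the choice of the first budget, round $i$ outputs a bad solution with probability at most $e^{-\epsilon W/54}\le(\eta/2)^{2^i}$. These probabilities add up to at most $\eta$. □

Neither algorithm needs to know $n$, $\sigma$, $K_{\max}$ or $\mathbf{OPT}$.

## 6 Lower bounds

Telha and Van Vyve observe informally that instances with many bursts of demand and one optimal setup seem hard to recognize [Telha and Van Vyve(2014), Section 2.3]. We build on that example by hiding small reductions of the setup cost before the bursts.

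Fix an integer $N\ge1$ and $\epsilon\le10^{-3}$, and put

$$m=\left\lfloor\frac1{60\epsilon}\right\rfloor\ge16,\qquad\gamma=\frac1{4m}\ge15\epsilon,\qquad\beta=\frac{15}\gamma,\qquad T=2N.$$

We specify $h$ and $d$ through $A(x)=\int_0^xh$ and $B(x)=\int_x^Td$. Both functions are linear between consecutive integers, with $A(0)=B(T)=0$ and

$$A(2i-1)=A(2i)=\beta^i,\qquad B(2i-2)=B(2i-1)=\tfrac32\beta^{-i}\qquad(1\le i\le N).$$

The product $AB$ never exceeds $3/2$. On $[2i-2,2i-1]$ it rises linearly from a value below 1 to $3/2$. The part of $[2i-2,2i-1)$ where $AB\ge1$ is the $i$-th *ramp*. Cut each ramp into $m$ equal half-open *cells*, so that $AB$ rises by $2\gamma$ across each cell.

The *base instance* has setup cost $K_0=\max\{1,AB\}$. To put a *dip* in a cell $[\alpha,\alpha')$, let $K$ equal $K_0(\alpha)$ on its first half and rise linearly to $K_0(\alpha')$ on its second half. On a dipped cell, $K_0(\alpha)\le K\le K_0$ and $K_0-K\le\gamma$, and the last inequality is tight at the midpoint.

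Let $\mathcal F$ be the family of instances with at most one dip per ramp. Call an instance *complete* if every ramp has a dip. Throughout $\mathcal F$, the setup cost is continuous with values in $[1,3/2]$, and

$$\mathbf{OPT}\le H(0,T)=\int_0^TA(v)d(v)\,\mathrm dv\le\tfrac32N.$$

Each interval $[2i-2,2i]$ is heavy, since its holding cost is at least $\frac32(1-1/\beta)^2>1=K(2i-2)$. By Lemma 2.2 and the definition of $\sigma$, we get $N+1\le\sigma\le1+\frac32N$.

If a solution has exactly one setup in a ramp, we call the cell containing it a *guess*. A guess is *correct* if that cell is dipped.

**Lemma 6.1.** *On an instance of $\mathcal F$ with $\ell$ dips, a $(1+\epsilon)$-approximation has at least $0.9\ell-0.1N$ correct guesses. The base instance has $n=1$.*

*Proof.* By (3),

$$H(0,T)-\operatorname{cost}(P)=\sum_{j=2}^{|P|}\Big(\big(A(s_j)-A(s_{j-1})\big)B(s_j)-K(s_j)\Big).$$

A term is at most $\gamma$ if $s_j$ is in a dipped cell, and at most 0 otherwise. In particular, the single setup at 0 is optimal in the base instance. If $s_{j-1}$ and $s_j$ lie in the same ramp, the term is at most $\frac12-1$. A ramp with two or more setups thus contributes at most $\gamma-\frac12<0$. The whole sum is therefore at most $\gamma$ times the number of correct guesses.

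For the solution that uses the midpoints of the dipped cells, each term is at least $\gamma-3/(2\beta)=0.9\gamma$. For a $(1+\epsilon)$-approximation, the sum is consequently at least
$$0.9\gamma\ell-\epsilon\,\mathbf{OPT}\ge\gamma(0.9\ell-0.1N).$$ □

To *inspect* a cell is to learn whether it is dipped. Although Oracle 1 searches the whole horizon, it reveals very little about the dips.

**Lemma 6.2.** *On $\mathcal F$, every call can be answered after at most two inspections.*

*Proof.* Values of $H$ do not depend on the dips. Neither does Oracle 2, since $K$ never halves before $T$. A value of $K$ needs at most one inspection.

To find $x^*=S(s,c)$, first inspect the cell containing $s$, if there is one. Let $K'$ agree with $K$ on that cell and with $K_0$ elsewhere, and let $x$ be the answer to the query under $K'$. As $K\le K'$, we have $x^*\ge x$.

Suppose $x^*>x$. Then $K(x^*)<K'(x^*)$, so $x^*$ lies in a dipped cell $[\alpha,\alpha')$ with $\alpha>s$. Since
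$$K'(\alpha)+H(s,\alpha)\le K(x^*)+H(s,x^*)\le c,$$
we get $\alpha\le x<x^*$. Thus either $x^*=x$, or both points lie in the same cell. Inspecting the cell containing $x$, if there is one, determines $x^*$. □

**Theorem 6.1.** *Let $N\ge1$ and $0<\epsilon\le10^{-3}$.*

*(a) A deterministic algorithm that finds a $(1+\epsilon)$-approximation on every instance of $\mathcal F$ makes $\Omega(N/\epsilon)$ calls on the base instance. This instance has $n=1$ and $\sigma=\Theta(N)$.*

*(b) A randomized algorithm that finds a $(1+\epsilon)$-approximation with probability at least $2/3$ on every complete instance makes $\Omega(N/\epsilon)$ calls in the worst case over those instances. They have $n=\Theta(N)$, $\sigma=\Theta(N)$ and $\Lambda=O(1)$.*

*Proof.* Simulate $q$ calls by Lemma 6.2, and then inspect the guesses of the output. This takes at most $Q=2q+N$ inspections.

(a) Run the algorithm on the base instance. If $Q<Nm/2$, more than $N/2$ ramps have an uninspected cell. Put a dip in one such cell in each of these ramps. The algorithm receives the same answers and returns the same solution, which has no correct guess. This contradicts Lemma 6.1. Hence $q\ge Nm/4-N/2=\Omega(N/\epsilon)$.

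(b) Choose the dipped cell of each ramp uniformly and independently. Until the dip of a ramp is found, it is uniform among the uninspected cells of that ramp, conditionally on the history. While fewer than $m/2$ of its cells have been inspected, an inspection thus finds it with probability at most $2/m$. At most $2Q/m$ ramps receive $m/2$ or more inspections. The expected number of dips found is therefore at most $4Q/m$.

By Lemma 6.1, this expectation is at least $\frac23\cdot0.8N>N/2$. Hence $q\ge Nm/16-N/2\ge Nm/32=\Omega(N/\epsilon)$. Finally, Lemmas 6.1 and 2.2 give $0.8N\le n<2\sigma$, so $n=\Theta(N)$ and $\mathbf{OPT}/n<2$. □

On the base instance, Algorithm **R** with $\eta=1/3$ makes $O(1/\epsilon+\log\log(4+N))$ calls, while every deterministic scheme makes $\Omega(N/\epsilon)$. The last result shows that a doubly logarithmic dependence on the costs cannot be avoided, even when $\sigma$ is bounded.

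**Theorem 6.2.** *For every integer $L\ge2$, there is a family of instances with $\sigma\le2$ and $\mathbf{OPT}\le4^L$ on which any algorithm that finds a 2-approximation with probability at least $2/3$ needs at least $\log_3(2L/3)$ calls in the worst case.*

*Proof.* Let $T=L+1$ and $K(x)=4^x$, and let $d$ be the indicator function of $[L,L+1]$. For a hidden $z\in\{1,\dots,L\}$, let $h=4^{L+2}$ on $[z-1,z]$ and $h=0$ elsewhere in $[0,T]$.

The solution $\{0,z\}$ has no holding cost, so $\sigma\le2$ and $\mathbf{OPT}\le4^z$. A solution whose last setup is at most $z-\frac12$ has holding cost at least $4^{L+2}/2$. A solution whose last setup exceeds $z+\frac12$ has setup cost above $2\cdot4^z$. The last setup of a 2-approximation thus lies in $(z-\frac12,z+\frac12]$, and determines $z$.

For fixed $s$, the function $H(s,\cdot)$ depends on $z$ only through $\int_s^Th$, which takes at most three values as $z$ varies. So each call has at most three possible answers. Once its random choices are fixed, an algorithm making at most $q$ calls has at most $3^q$ possible outputs. It succeeds for a uniformly chosen $z$ with probability at most $3^q/L$. □

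In both families $K(0)=1\le\mathbf{OPT}$. Charging for the initial setup would therefore change the relative error by a factor of at most two.

## 7 Open Questions

Our upper and lower bounds agree when $\epsilon\le10^{-3}$ and $\Lambda=O(1/\epsilon)$. For larger $\Lambda$, the randomized lower bound is $\Omega(n/\epsilon+\Lambda)$ and the upper bound is $O(n/\epsilon+n\Lambda)$. The gap comes entirely from estimating $\mathbf{OPT}$ in Lemma 3.4, and we do not know how many calls that task requires. The question of Telha and Van Vyve about approximate oracles also remains open, since the proof of Lemma 3.1 uses exact answers.
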